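# Time-Varying Poisson Autoregression: A Short Proof of the Likelihood Asymptotics and a Necessary Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Cavaliere, D'Innocenzo and De Angelis (2022) state that the maximum likelihood estimator (MLE) of their time-varying Poisson autoregression is strongly consistent and asymptotically normal. We prove this statement in a few lines by showing that its hypotheses can never hold. Weaker hypotheses would not restore the intended result, because the model has infinite mean and infinite information. We then give a short, direct proof of both conclusions under a contraction condition that can be met. It covers the Poisson model with a damped score, and the original recursion with bounded counts.

## 1. Introduction

Counts observed over time, such as infections or corporate defaults, are often modelled as conditionally Poisson with an intensity driven by past observations. Davis et al. (2003) update the log-intensity with scaled forecast errors. Fokianos et al. (2009) develop likelihood theory for Poisson autoregressions. Davis and Liu (2012) treat scalar contracting recursions in exponential families, and Ahmad and Francq (2016) give general regularity conditions for the Poisson quasi-MLE. Within the score-driven framework of Creal et al. (2013) and Harvey (2013), Blasques et al. (2019) let the coefficient of the score vary over time. Angelini et al. (2022), henceforth ACDD, apply that idea to counts. Their main results, Theorems 3.1 and 3.2, assert strong consistency and asymptotic normality of the MLE.

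This paper makes two contributions. First, we prove those theorems exactly as stated. The next log-intensity is quadratic in the current count, and $\mathbb E\exp(cY^2)=\infty$ when $Y$ is Poisson and $c>0$. Using this, we show that neither contraction hypothesis of ACDD can hold. **Their theorems are therefore true, but only vacuously.** The information matrix in their conclusion is also infinite, so a theorem with the intended content requires a change to the model.

Second, we prove such a theorem. It applies if either the score is damped or the counts are bounded. We make no claim about the MLE in the unmodified Poisson model once the impossible hypotheses are dropped.

The usual route to asymptotic normality shows that the derivatives of the filter forget their starting values. It is followed by Straumann and Mikosch (2006), by ACDD and, for binary data, by Bykhovskaya and Meddahi (2026). Our argument saves work in three places:

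- The starting values contribute a uniformly convergent series of continuous functions to the log-likelihood. This series cancels asymptotically between nearby parameter values, so it is never differentiated.
- One observation, that a quadratic with three roots is zero, gives both identifiability and nonsingularity of the information.
- The state is bounded, so no drift conditions or moment calculations are needed.

Several ingredients are borrowed. We construct the stationary filter by backward iteration, as in Bougerol (1993). The consistency argument is Wald's (1949), and the comparison with the maximiser of a quadratic follows Pollard (1985). Identification by conditioning on the past is familiar from GARCH models (Francq and Zakoïan, 2004), and ACDD also compare the recursions at two parameter values. Bounded rational scores appear in Harvey (2013), and Blasques et al. (2020) choose the updating function separately from the likelihood.

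Section 2 sets out the model and its properties. Section 3 treats estimation, and Section 4 concludes. The proofs are in Appendix A and use no result of ACDD.

## 2. Time-Varying Poisson Autoregression

Let $\{y_t\}_{t\in\mathbb Z}$ be counts with conditional mean $\lambda_t=\exp f_t$. For a known constant $\varepsilon\ge0$, consider

$$
s_t=\frac{y_t-\lambda_t}{\lambda_t+\varepsilon y_t},\qquad
\alpha_{t+1}=\delta+\phi\alpha_t+\kappa s_ts_{t-1},\qquad
f_{t+1}=\omega+\beta f_t+\alpha_{t+1}s_t. \tag{1}
$$

The parameter $\theta=(\omega,\beta,\delta,\phi,\kappa)'$ ranges over a compact set $\Theta\subset\mathbb R^5$ containing the true value $\theta_0$. With the state $z_t=(f_t,\alpha_t,s_{t-1})'$, we write (1) as $z_{t+1}=F_{y_t}(z_t,\theta)$. The score $s_t$ is strictly increasing in $y_t$, and

$$
-\frac{\partial s_t}{\partial f_t}=\frac{(1+s_t)(1-\varepsilon s_t)}{1+\varepsilon}. \tag{2}
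$$

Let $\mathcal F_t=\sigma(y_j,z_{j+1}:j\le t)$. A *solution* is a process that obeys (1) at $\theta_0$ and has $\mathbb E[y_t\mid\mathcal F_{t-1}]=\lambda_t$. It is a *Poisson solution* if this conditional law is Poisson. The theorems of ACDD concern Poisson solutions with $\varepsilon=0$, which have the following property.

**Proposition 1.** *Consider a Poisson solution with $\varepsilon=0$ and $\kappa_0\ne0$. Let $G_t=\{\kappa_0s_{t-1}>0\}$, and let $p$ be a polynomial with $\mathcal F_{t-1}$-measurable coefficients. Then $\mathbb P(G_t\mid\mathcal F_{t-2})>0$ and*

$$
\mathbb E[\lambda_{t+1}\,p(s_t)^2\mid\mathcal F_{t-1}]=\infty\quad\text{on } G_t\cap\{p\not\equiv0\}.
$$

*In particular, $\mathbb Ey_t=\mathbb E\lambda_t=\infty$ for every $t$.*

**Remark 1.** This contradicts the moment claims in Propositions 1 and 2 of ACDD. Nelson (1991) notes a similar loss of moments in exponential GARCH with Student errors. □

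Our non-vacuous results use two assumptions. The first replaces the uniform contraction hypothesis of ACDD.

**Assumption 1.** There are a set $\mathcal Y\subseteq\mathbb N_0$, a compact convex set $K\subset\mathbb R^3$, and constants $C<\infty$ and $\rho\in(0,1)$ such that, for every $\theta\in\Theta$:

- the maps $F_y(\cdot,\theta)$, $y\in\mathcal Y$, send $K$ into $K$;
- every composition of $n$ of these maps has Jacobian of norm at most $C\rho^n$ on $K$.

**Assumption 2.** The data come from a stationary ergodic solution with $(y_t,z_t)\in\mathcal Y\times K$, $\kappa_0\neq0$ and $\mathbb Ey_t^2<\infty$. Given $\mathcal F_{t-1}$, each of the values $y_t=0,1,2$ has positive probability.

For Poisson counts with a damped score, both assumptions follow from an explicit inequality.

**Proposition 2.** *Let $0<\varepsilon\le1$, $b=1/\varepsilon$ and $d=(1+\varepsilon)/(4\varepsilon)$. Suppose that $\kappa_0\ne0$ and that every $\theta\in\Theta$ satisfies $|\phi|<1$ and*

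$$
\max\{|\beta|,|\beta-d\mu|\}+3dr<1,\qquad\text{where}\quad \mu=\frac{\delta}{1-\phi},\quad r=\frac{|\kappa|b^2}{1-|\phi|}. \tag{3}
$$

*Then Assumption 1 holds with $\mathcal Y=\mathbb N_0$, and $K$ can be chosen to contain any given point of $\mathbb R^2\times[-b,b]$. Stationary ergodic Poisson solutions exist, and all of them satisfy Assumption 2.*

For example, when $\varepsilon=1$ and $(\beta,\delta,\phi,\kappa)=(0.8,0.3,0.5,0.05)$, the left side of (3) equals $0.95$.

**Remark 2.** The original recursion, $\varepsilon=0$, can also satisfy both assumptions. Let $y_t$ be conditionally binomial with $N\ge3$ trials and mean $\lambda_t$. Let $\Theta$ be a small closed ball around $(0,\tfrac12,0,0,0)'$, with $\kappa_0\neq0$. The invariance, contraction and existence arguments for Proposition 2 then apply with $\mathcal Y=\{0,\dots,N\}$, $|f_t|\le1$ and $b=d=3N$. □

## 3. Maximum likelihood estimation

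Run (1) on the data with parameter $\theta$, from a fixed starting value $\hat z_1$, to obtain $\hat z_t(\theta)$. The estimator $\hat\theta_T$ is any measurable maximiser over $\Theta$ of

$$
\hat L_T(\theta)=\sum_{t=1}^T\hat l_t(\theta),\qquad \hat l_t(\theta)=y_t\hat f_t(\theta)-\exp\hat f_t(\theta).
$$

Write $\dot f_t$ for the gradient at $\theta_0$ of the stationary filter $f_t(\theta)$, when it exists, and put

$$
J=\mathbb E[\lambda_t\dot f_t\dot f_t'],\qquad V=\mathbb E[(y_t-\lambda_t)^2\dot f_t\dot f_t'].
$$

We begin with the hypotheses of ACDD. They take a Poisson solution with $\varepsilon=0$, $0<\beta<1$, $|\phi|<1$ and $\kappa>0$. They set

$$
\ell=\frac{\omega-(\delta+\kappa)/(1-\phi)}{1-\beta},\qquad u_t=y_te^{-\ell}-1,\qquad \bar\alpha_{t+1}=\delta+\phi\bar\alpha_t+\kappa u_tu_{t-1}.
$$

We allow $\bar\alpha_t$ to be any finite $\mathcal F_{t-1}$-measurable solution of the last recursion, however it is initialised. With

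$$
\Lambda_t(\theta,y)=\beta\exp\{\omega+\bar\alpha_{t+1}(ye^{-\ell}-1)-\ell(1-\beta)\},
$$

their conditions (12) and (14) are, respectively,

$$
\mathbb E\Big[\log\sup_{\theta\in\Theta}\Lambda_t(\theta,y_t)\Big]<0, \tag{4}
$$

$$
\sup_{\theta\in\Theta,\;y\in\mathbb N_0}\Lambda_t(\theta,y)<1. \tag{5}
$$

From these and further conditions they conclude that $\hat\theta_T\to\theta_0$ almost surely and that $\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N(0,J^{-1})$.

**Theorem 3.1.** *In the setting of ACDD, condition (4) is false, and condition (5) fails with positive probability. Hence their Theorems 3.1 and 3.2 hold vacuously, whether or not (5) is counted among the hypotheses.*

No other choice of hypotheses makes $J$ finite while keeping $\kappa_0\ne0$.

**Proposition 3.** *In the setting of Proposition 1, let $\partial z_t$ be any $\mathcal F_{t-1}$-measurable solution of the recursion obtained by differentiating (1) in $\omega$ at $\theta_0$. Then $\mathbb E[\lambda_t(\partial f_t)^2]$ cannot be finite at two consecutive dates. In particular, $J$ does not exist as a finite matrix.*

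For the rest of this section, Assumptions 1 and 2 hold and $\hat z_1\in K$. We need one result on the filter and one on identification.

**Proposition 4.** *There are continuous random functions $z_t(\cdot):\Theta\to K$, given by one fixed measurable function of $(y_{t-1},y_{t-2},\dots)$, that solve (1) and satisfy*

$$
z_t(\theta_0)=z_t,\qquad \sup_{\theta\in\Theta}|\hat z_t(\theta)-z_t(\theta)|\le C\rho^t. \tag{6}
$$

*On the interior of $\Theta$ they are twice continuously differentiable, with first and second derivatives bounded by a nonrandom constant.*

**Lemma 3.1.** *(i) If $f_t(\theta)=f_t$ almost surely, then $\theta=\theta_0$. (ii) If $\theta_0$ is interior to $\Theta$, then $J$ is positive definite.*

The two conclusions now follow.

**Theorem 3.2.** *Under Assumptions 1 and 2, $\hat\theta_T\to\theta_0$ almost surely.*

**Theorem 3.3.** *If, in addition, $\theta_0$ is interior to $\Theta$, then*

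$$
\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N(0,J^{-1}VJ^{-1}).
$$

*For a Poisson solution $V=J$, so the limit is $\mathcal N(0,J^{-1})$.*

**Remark 3.** Proposition 2 reduces the hypotheses for the stationary ergodic damped Poisson model to restrictions on the parameters. For $\varepsilon=0$, Theorems 3.2 and 3.3 give the quasi-likelihood conclusion announced in Remark 3 of ACDD, under assumptions that can be met. □

## 4. Conclusion

The consistency and normality theorems of ACDD hold because no process satisfies their hypotheses. The obstacle is the combination of a Poisson tail with an update that is quadratic in the count. Once the score is bounded and the filter contracts, both conclusions have a short direct proof. Condition (3) is only sufficient and could be sharpened. The behaviour of the MLE in the undamped Poisson model, where the information is infinite, is not settled here.

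## Appendix A. Proofs

The letter $C$ denotes a nonrandom constant that may change from line to line. We use three standard facts, none of which is needed for Theorem 3.1.

- **Invariant laws** (see Benaïm and Hurth, 2022, Chapter 4). A Markov kernel on a compact metric space that maps continuous functions to continuous functions has an ergodic invariant probability.
- **Uniform ergodic theorem** (Ranga Rao, 1962). Let $g_t$ be a stationary ergodic sequence of continuous random functions on a compact metric space, with $\mathbb E\sup|g_t|<\infty$. Then $T^{-1}\sum_{t=1}^T g_t$ converges uniformly, almost surely, to the continuous function $\mathbb Eg_1$.
- **Martingale central limit theorem** (Billingsley, 1961). For stationary ergodic square-integrable martingale differences $\xi_t$, we have $T^{-1/2}\sum_{t=1}^T\xi_t\Rightarrow\mathcal N(0,\mathbb E\xi_1\xi_1')$.

### Proof of Proposition 1

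Given $\mathcal F_{t-2}$, the score $s_{t-1}$ takes each sign with positive probability. This proves the first claim.

Now condition on $\mathcal F_{t-1}$ and work on $G_t$. The value $y_t=n$ has probability $\exp(-n\log n+O(n))$. By (1), it gives

$$
\lambda_{t+1}=\exp(cn^2+O(n)),\qquad c=\kappa_0s_{t-1}/\lambda_t^2>0. \tag{A.1}
$$

A nonzero polynomial is bounded away from zero at large arguments. The terms of the series defining the conditional expectation therefore tend to infinity. Taking $p=1$ gives the last claim. □

### Proof of Proposition 2

*Invariance.* We have $-1\le s_t<b$. By (2), $x_t:=-\partial s_t/\partial f_t$ lies in $[0,d]$. The box $K=[-c_1,c_1]\times[-c_2,c_2]\times[-b,b]$ is invariant whenever

$$
c_2\ge\max_\Theta\frac{|\delta|+|\kappa|b^2}{1-|\phi|},\qquad c_1\ge\max_\Theta\frac{|\omega|+bc_2}{1-|\beta|}.
$$

Iterating (1) shows that every stationary solution lies in $K$, because $\phi_0^n\alpha_{t-n}$ and $\beta_0^nf_{t-n}$ tend to zero in probability. Its intensity is thus bounded, so every stationary ergodic Poisson solution satisfies Assumption 2.

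*Existence.* The state is a Markov chain on $K$ whose kernel preserves continuity, so it has a stationary ergodic version. The count $y_t$ is a function of $(f_t,s_t)$. Hence $(y_t,z_t)$ is stationary and ergodic too.

*Contraction.* Fix $\theta$ and a small $\eta>0$. Since

$$
\alpha_{t+1}-\mu=\phi(\alpha_t-\mu)+\kappa s_ts_{t-1},
$$

every trajectory in $K$ satisfies $|\alpha_{t+1}-\mu|\le r+\eta$ after a uniformly bounded number of steps. The Jacobian of one step maps $v$ to $\tilde v$, where

$$
\tilde v_3=-x_tv_1,\qquad \tilde v_2=\phi v_2+\kappa(s_tv_3+s_{t-1}\tilde v_3),\qquad \tilde v_1=(\beta-\alpha_{t+1}x_t)v_1+s_t\tilde v_2.
$$

Take the weights $w_1=1$, $w_2=r(2d+\eta)/b+\eta$ and $w_3=d+\eta$. If $|v_i|\le w_i$ for each $i$, then after the initial steps

$$
\begin{aligned}
|\tilde v_3|&\le d<w_3,\\
|\tilde v_2|&\le|\phi|w_2+|\kappa|b(2d+\eta)<w_2,\\
|\tilde v_1|&\le\max\{|\beta|,|\beta-d\mu|\}+d(r+\eta)+bw_2<w_1.
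\end{aligned}
$$

The last inequality follows from (3) when $\eta$ is small. These Jacobians therefore contract the norm $\max_i|v_i|/w_i$ by a fixed factor below one. The strict inequalities persist near $\theta$, and the initial steps contribute a bounded factor. A finite cover of $\Theta$ gives Assumption 1. □

### Proof of Theorem 3.1

It suffices to evaluate both suprema at $\theta_0$, so we drop the subscript.

*Condition (5).* The event $\{u_{t-1}>0\}$ has positive probability. On it, $\bar\alpha_{t+1}>0$ for all large values of $y_t$. Hence $\mathbb P(\bar\alpha_{t+1}>0)>0$, and on this event $\Lambda_t(\theta_0,y)\to\infty$ as $y\to\infty$. One might instead read (5) as substituting $y$ for $y_t$ inside $\bar\alpha_{t+1}$ as well. The exponent is then quadratic in $y$, with positive leading coefficient on $\{u_{t-1}>0\}$, and (5) fails again.

*Condition (4).* Up to an additive constant, $\log\Lambda_{t+1}(\theta_0,y_{t+1})$ equals

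$$
W=(\delta+\phi\bar\alpha_{t+1})u_{t+1}+\kappa u_tu_{t+1}^2.
$$

Put $m=\mathbb E[u_{t+1}\mid\mathcal F_t]=\lambda_{t+1}e^{-\ell}-1$. When $u_t>0$, Jensen's inequality gives

$$
\mathbb E[W^+\mid\mathcal F_t]\ge(\delta+\phi\bar\alpha_{t+1})m+\kappa u_tm^2.
$$

Condition on $\mathcal F_{t-1}$, work on $G_t$, and let $y_t=n\to\infty$. Then $\bar\alpha_{t+1}=O(n)$ and $u_t\to\infty$. By (A.1), the right side exceeds $\lambda_{t+1}$ for all large $n$. The divergent series in Proposition 1 now gives $\mathbb EW^+=\infty$. The expectation in (4) is thus either $+\infty$ or undefined, and is never negative. □

### Proof of Proposition 3

Differentiating (1) gives $\partial s_t=-(1+s_t)\partial f_t$ and

$$
\begin{aligned}
\partial\alpha_{t+1}&=\phi_0\,\partial\alpha_t+\kappa_0(s_{t-1}\partial s_t+s_t\partial s_{t-1}),\\
\partial f_{t+1}&=1+\beta_0\,\partial f_t+\alpha_{t+1}\partial s_t+s_t\partial\alpha_{t+1}.
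\end{aligned}
$$

Thus $\partial f_{t+1}=p_t(s_t)$ for a polynomial $p_t$ with $\mathcal F_{t-1}$-measurable coefficients. Moreover, $p_t(0)=1$ whenever $\partial f_t=0$.

Suppose the expectation is finite at dates $t$ and $t+1$. Proposition 1 forces $p_{t-1}\equiv0$ and $p_t\equiv0$ on $G_{t-1}\cap G_t$, an event of positive probability. The first identity gives $\partial f_t=0$, and so $p_t(0)=1$. This contradicts the second. □

### Proof of Proposition 4

By Assumption 1 and the convexity of $K$, two trajectories in $K$ with the same counts and parameter are within $C\rho^n$ after $n$ steps.

Let $z_t^{(n)}(\theta)$ be the trajectory started from $\hat z_1$ at date $t-n$. These continuous functions are uniformly Cauchy in $n$. Their limit $z_t(\theta)$ is continuous, solves (1), and is a fixed measurable function of the past counts. Comparing it with the trajectories $z_t$ and $\hat z_t(\theta)$ gives (6).

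By (2), each derivative of $F_y$ is a polynomial in $z$, $\theta$ and the new score, with coefficients that do not depend on $y$. The new score is a coordinate of $F_y(z,\theta)\in K$. So each derivative is bounded on $K\times\Theta$, uniformly in $y\in\mathcal Y$.

Let $D_j$ be a partial derivative in $\theta$, of order $k\geq1$, of a trajectory started from $\hat z_1$. It starts at zero and satisfies

$$
D_{j+1}=A_jD_j+B_j.
$$

Here $A_j$ is the state Jacobian, and $B_j$ is a polynomial in derivatives of $F_{y_j}$ and in derivatives of the trajectory of order below $k$. By induction on $k$, the $B_j$ are uniformly bounded, and Assumption 1 gives $|D_j|\le C\sum_{i\ge0}\rho^i$.

The first three derivatives of $z_t^{(n)}$ are therefore uniformly bounded. The Arzelà–Ascoli theorem, applied on closed balls in the interior of $\Theta$, gives the last claim. □

### Proof of Lemma 3.1

We prove both parts together. For (i), write $\Delta X=X(\theta)-X(\theta_0)$. For (ii), suppose that $v'Jv=0$, write $\Delta X$ for the derivative of $X$ at $\theta_0$ in direction $v$, and set $\phi=\phi_0$. In both cases stationarity gives $\Delta f_t=0$ almost surely for all $t$, and hence $\Delta s_t=0$. We must show that $\Delta\theta=0$.

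Put $q_t=\Delta\delta+\alpha_t\Delta\phi+\phi\Delta\alpha_t$. Applying $\Delta$ to (1) gives $\Delta\alpha_{t+1}=q_t+s_ts_{t-1}\Delta\kappa$ and

$$
0=(\Delta\omega+f_t\Delta\beta)+q_ts_t+(s_{t-1}\Delta\kappa)s_t^2.
$$

This quadratic in $s_t$ has $\mathcal F_{t-1}$-measurable coefficients. It vanishes at the three distinct scores given by $y_t=0,1,2$, so all its coefficients vanish.

Since $\mathbb P(s_{t-1}\ne0)>0$, we obtain $\Delta\kappa=0$. Then $\Delta\alpha_{t+1}=q_t=0$ for all $t$, which leaves

$$
\Delta\omega+f_t\Delta\beta=0,\qquad\Delta\delta+\alpha_t\Delta\phi=0.
$$

On $\{s_{t-1}\neq0\}$, and given $\mathcal F_{t-1}$, the variables $\alpha_{t+1}$ and $f_{t+1}$ are polynomials in $s_t$ of degrees exactly one and two, because $\kappa_0\ne0$. Neither can take the same value at three points, so neither is almost surely constant. Hence $\Delta\beta=\Delta\phi=0$, and then $\Delta\omega=\Delta\delta=0$. □

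### Proof of Theorem 3.2

Let $l_t(\theta)=y_tf_t(\theta)-\exp f_t(\theta)$ and $L_T=\sum_{t=1}^Tl_t$. By (6),

$$
\sup_\Theta|\hat l_t-l_t|\le C(1+y_t)\rho^t.
$$

The sum of these bounds has finite mean. Therefore, almost surely,

$$
R_T:=\hat L_T-L_T\ \text{ converges uniformly on }\Theta\text{ to a continuous function.} \tag{A.2}
$$

Since $|l_t|\le C(1+y_t)$, the uniform ergodic theorem and (A.2) give $\hat L_T/T\to L:=\mathbb El_t$ uniformly, almost surely. With $g=f_t(\theta)-f_t$, conditioning on $\mathcal F_{t-1}$ gives

$$
L(\theta_0)-L(\theta)=\mathbb E[\lambda_t(e^g-1-g)].
$$

By Lemma 3.1(i), this is positive unless $\theta=\theta_0$. Every limit point of $\hat\theta_T$ maximises the continuous function $L$, and so equals $\theta_0$. Compactness of $\Theta$ completes the proof. □

### Proof of Theorem 3.3

The gradient $\dot f_t$ is bounded and $\mathcal F_{t-1}$-measurable. The martingale central limit theorem therefore gives

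$$
S_T:=T^{-1/2}\sum_{t=1}^T(y_t-\lambda_t)\dot f_t\Rightarrow\mathcal N(0,V).
$$

Near $\theta_0$, the Hessian of $l_t$ is continuous and bounded by $C(1+y_t)$. At $\theta_0$ it equals $(y_t-\lambda_t)\ddot f_t-\lambda_t\dot f_t\dot f_t'$, which has mean $-J$.

Let $h_T$ be any random sequence with $h_T/\sqrt T\to0$ in probability. By (A.2),

$$
R_T(\theta_0+h_T/\sqrt T)-R_T(\theta_0)=o_p(1).
$$

Taylor's formula for $L_T$ and the uniform ergodic theorem for its Hessian then give

$$
\hat L_T(\theta_0+h_T/\sqrt T)-\hat L_T(\theta_0)=h_T'S_T-\tfrac12h_T'Jh_T+o_p(1+|h_T|^2). \tag{A.3}
$$

By Theorem 3.2, we may apply (A.3) to $\hat h=\sqrt T(\hat\theta_T-\theta_0)$. By Lemma 3.1(ii), we may also apply it to $h^*=J^{-1}S_T=O_p(1)$. With probability tending to one, $\theta_0+h^*/\sqrt T$ lies in $\Theta$, and its likelihood is then at most that of $\hat\theta_T$. Subtracting the two expansions yields

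$$
\tfrac12(\hat h-h^*)'J(\hat h-h^*)\le o_p(1+|\hat h-h^*|^2).
$$

Since $J$ is positive definite, $\hat h-h^*\to0$ in probability. Hence $\hat h\Rightarrow\mathcal N(0,J^{-1}VJ^{-1})$.

For a Poisson solution, $\mathbb E[(y_t-\lambda_t)^2\mid\mathcal F_{t-1}]=\lambda_t$, so $V=J$. □
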